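# Autoregressive Spectral Estimates for Nonlinear Time Series: An Elementary Proof of Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Politis (2021) proved that the Yule–Walker autoregressive (AR) spectral estimator is uniformly consistent, with an explicit rate, for time series that need not be linear. We give a short, self-contained proof of their theorem. It consists of a variance bound, a geometric series of banded matrices, and an exact identity for the fitted spectrum. It uses neither Baxter's inequality nor Wiener's lemma, and needs no large deviation inequality. The argument also weakens the hypotheses and sharpens the error bound. The corresponding result for the AR-based autocovariance matrix estimator follows at once.

**Keywords:** Autoregressive approximation, Physical dependence, Spectral density, Toeplitz matrices

## 1 Introduction

Suppose we observe $X_1,\ldots,X_n$ from a real, zero-mean stationary series with autocovariances $\gamma_k=E[X_tX_{t-k}]$. The quantities to be estimated are

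$$f(\lambda)=\frac1{2\pi}\sum_{k=-\infty}^{\infty}\gamma_ke^{\mathrm ik\lambda}\qquad\text{and}\qquad \Gamma_n=[\gamma_{i-j}]_{0\le i,j<n}.$$

A fitted $AR(p)$ model provides an estimator of each. Berk (1974) proved consistency of the spectral estimator for linear series. Wang and Politis (2021, Theorem 3) replaced linearity by the physical dependence conditions of Wu (2005). They deduced consistency of the matrix estimator suggested by McMurry and Politis (2015, Rejoinder).

Their proof draws on several substantial results. The bias is handled by two theorems of Baxter (1962), which depend on Wiener's theory of absolutely convergent Fourier series. The sampling error is handled by a theorem of Xiao and Wu (2012), which depends on large deviations for quadratic forms. The fitted polynomial is kept away from zero by an appeal to Kreiss, Paparoditis and Politis (2011).

An older technique is to perturb the Yule–Walker equations using a bound on the absolute row sums of $\Gamma_p^{-1}$ that is uniform in $p$; see Hannan and Kavalieris (1986), Hannan and Deistler (1988) and Bühlmann (1995). This is the work closest to ours, and we use the same perturbation step. The classical source of the uniform bound, however, is again the theory of Wiener and of Baxter (1962, 1963).

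Our starting point is that, under the assumptions of Wang and Politis, the uniform bound has a one-paragraph proof. Banding $\Gamma_p$ at lag $b$ gives a matrix whose inverse has absolute row sums $O(\sqrt b)$, while the discarded part has absolute row sums $o(1/\sqrt b)$. The same argument with $p=\infty$ shows that the $AR(\infty)$ coefficients are summable. An exact identity then takes us from coefficients to spectra, for fixed and growing $p$ alike.

Section 2 defines the estimators. Section 3 states three lemmas and the main theorem, and Section 4 treats the matrix estimator. Section 5 compares the argument with earlier ones. The Appendices contain all proofs.

## 2 Construction of the AR-based estimators

Let $1\le p<n$, and put

$$\hat\gamma_k=\hat\gamma_{-k}=\frac1n\sum_{t=k+1}^n(X_t-\bar X)(X_{t-k}-\bar X),\qquad \hat\Gamma_d=[\hat\gamma_{i-j}]_{0\le i,j<d}.$$

With $e_0=(1,0,0,\ldots)'$, the Yule–Walker equations for the coefficients and the innovation variance form the single system

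$$\hat\Gamma_{p+1}(1,-\hat\phi_1,\ldots,-\hat\phi_p)'=\hat\sigma^2e_0 .$$

The matrix $\hat\Gamma_{p+1}$ is always nonnegative definite. When it is invertible, the solution is unique and $0<\hat\sigma^2\le\hat\gamma_0$. This event will have probability tending to one, and the estimators may be defined arbitrarily outside it. Writing $\hat\Phi(z)=1-\sum_{k=1}^p\hat\phi_kz^k$, the estimators are

$$\hat f^{AR}(\lambda)=\frac{\hat\sigma^2}{2\pi|\hat\Phi(e^{\mathrm i\lambda})|^2},\qquad 
\hat\Gamma_n^{AR}=\Big[\int_0^{2\pi}\hat f^{AR}(\lambda)e^{\mathrm i(j-k)\lambda}\,d\lambda\Big]_{0\le j,k<n}.$$

We identify a vector or summable sequence $(a_k)$ with the function $a(z)=\sum_ka_kz^k$ on the circle $z=e^{\mathrm i\lambda}$. Its norm $\|a\|_1=\sum_k|a_k|$ satisfies $|a(z)|\le\|a\|_1$ and $\|ab\|_1\le\|a\|_1\|b\|_1$. Following Baxter (1962), we divide the AR polynomial by the innovation variance. The result, $u=\hat\Phi/\hat\sigma^2$, satisfies

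$$\hat\Gamma_{p+1}u=e_0,\qquad u_0=1/\hat\sigma^2,\qquad 2\pi\hat f^{AR}=u_0/|u|^2. \tag{1}$$

Next, define

$$g(z)=\sum_k\gamma_kz^k=2\pi f(\lambda),\qquad \hat g(z)=g(z)+\sum_{|k|\le p}(\hat\gamma_k-\gamma_k)z^k,\qquad \Delta=\|\hat g-g\|_1 .$$

If $x$ is a polynomial of degree at most $p$, then $\Gamma_{p+1}x$ and $\hat\Gamma_{p+1}x$ list the coefficients of $z^0,\ldots,z^p$ in $gx$ and $\hat gx$ respectively.

For a matrix, $\|\cdot\|_1$ is the operator norm on $\ell^1$, that is, the supremum of the absolute column sums. The operator norm on $\ell^2$ is $\rho(\cdot)$. We need two elementary facts. First, the geometric series shows that

$$\|A^{-1}\|_1\le K\ \text{ and }\ \|\tilde A-A\|_1\le\frac1{2K}\quad\Longrightarrow\quad \tilde A\text{ is invertible and }\|\tilde A^{-1}\|_1\le2K. \tag{2}$$

Second, a real symmetric Toeplitz matrix $A=[a_{i-j}]$ has quadratic form $x'Ax=(2\pi)^{-1}\int_0^{2\pi}a|x|^2\,d\lambda$. In terms of its symbol $a(z)$, therefore,

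$$(\min a)\,I\le A\le(\max a)\,I. \tag{3}$$

## 3 Consistency of the spectral estimator

Let $X_t=F(\epsilon_t,\epsilon_{t-1},\ldots)$ have mean zero and finite variance, where the $\epsilon_t$ are i.i.d. Let $X_t'$ be obtained by replacing $\epsilon_0$ with an independent copy. The dependence measures of Wu (2005) are

$$\delta_\alpha(t)=\|X_t-X_t'\|_{L^\alpha},\qquad\Theta_\alpha(b)=\sum_{t\ge b}\delta_\alpha(t),\qquad\Theta_\alpha=\Theta_\alpha(0).$$

Note that $\delta_\alpha(t)=0$ for $t<0$. We work under the following condition.

**Assumption A.** *$\Theta_4<\infty$, $\Theta_4(b)=o(b^{-1/2})$ as $b\to\infty$, and $f(\lambda)>0$ for every $\lambda$.*

The first lemma is the only probabilistic estimate we need. Bounds of this kind are standard; see Wu (2005) and Wu and Pourahmadi (2009).

**Lemma 1.** *If $\Theta_4<\infty$, then for $b\ge0$ and $1\le p<n$,*

$$\sum_{|k|>b}|\gamma_k|\le2\Theta_4\,\Theta_4(b)\qquad\text{and}\qquad E\Delta\le16\,\Theta_4^2\,\frac p{\sqrt n}.$$

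Under Assumption A it follows that $G=\|g\|_1$ is finite, that $g$ is continuous, and that $m=\min g$ is positive.

**Lemma 2.** *Under Assumption A there is a constant $K$, depending only on $f$, such that $\Gamma_d$ is invertible on $\ell^1$ with $\|\Gamma_d^{-1}\|_1\le K$ for all $1\le d\le\infty$.*

The case $d=\infty$ gives the $AR(\infty)$ representation.

**Corollary 1.** *Under Assumption A, the Wold innovations have a unique representation $Z_t=X_t-\sum_{k\ge1}\phi_kX_{t-k}$. Moreover $\sum_k|\phi_k|<\infty$ and $\sigma^2=EZ_t^2>0$, and the sequence $v=\sigma^{-2}(1,-\phi_1,-\phi_2,\ldots)'$ satisfies $\Gamma_\infty v=e_0$.*

Thus $u$ and $v$ solve nearly the same linear system, and Lemma 2 will show that they are close. To pass to the spectrum, observe that the system in (1) says precisely that

$$\hat gu=1+L+H, \tag{4}$$

where $L$ contains only negative powers of $z$ and $H$ contains only powers greater than $p$. The next lemma is a form of the classical relation between orthogonal polynomials of the first and second kind on the circle; see Simon (2005, Section 3.2).

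**Lemma 3.** *If $\|g\|_1<\infty$ and $\hat\Gamma_{p+1}$ is invertible, then on the unit circle*

$$2\pi\hat f^{AR}=\hat g-2\,\mathrm{Re}\,(H/u)\qquad\text{and}\qquad 1/|u|\le\hat\sigma^2\|\hat gu\|_1 .$$

We can now state the main result. Write $\tau_p=\sum_{k>p}|\phi_k|$.

**Theorem 1.** *Let Assumption A hold, and let $p=p_n\ge1$ satisfy $p=o(\sqrt n)$. Then, with a constant $C$ depending only on $f$,*

$$\sup_\lambda|\hat f^{AR}(\lambda)-f(\lambda)|\le O_p\Big(\frac p{\sqrt n}\Big)+C\tau_p. \tag{5}$$

*In particular, the left side tends to zero in probability if $p\to\infty$, or if $f$ is the spectral density of an AR model whose order is eventually at most $p$.*

Theorem 3 of Wang and Politis (2021) is the following special case.

**Corollary 2.** *Let $f$ be continuous and positive. Suppose that $\Theta_\alpha<\infty$ and $\Theta_\alpha(b)=O(b^{-\beta})$, where $\alpha>4$, $r\ge0$ and $\beta>r+1/2$. Let $p=O(n^\kappa)$ with $0<\kappa<1/3$. Then*

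$$\sup_\lambda|\hat f^{AR}(\lambda)-f(\lambda)|\le O_p\Big(\sqrt{\frac{p^3\log p}n}\Big)+Cp^{1/2}\sum_{k>p}(1+k)^r|\phi_k|, \tag{6}$$

*and the left side tends to zero in probability in both cases named in Theorem 1. If also $\sup_d\|\Gamma_d^{-1}\|_1<\infty$, then*

$$\sup_\lambda|\hat f^{AR}(\lambda)-f(\lambda)|\le O_p\Big(\sqrt{\frac{p^2\log p}n}\Big)+C\sum_{k>p}(1+k)^r|\phi_k|. \tag{7}$$

**Remark 1.** When $p=1$, the factor $\log p$ in (6) and (7) has to be read as a positive constant. The two cases in which consistency is asserted are those that Wang and Politis describe just after their theorem.

**Remark 2.** By Lemma 2, the additional hypothesis for (7) always holds. Bound (5) also removes the logarithm and the weights from (7). It needs only four moments and allows any $p=o(\sqrt n)$.

## 4 Consistency of the autocovariance matrix estimator

The matrix $\hat\Gamma_n^{AR}-\Gamma_n$ is Toeplitz, so a uniform bound on the spectral error carries over to it. The following statement contains Theorem 4 of Wang and Politis (2021).

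**Theorem 2.** *Under the assumptions of Theorem 1,*

$$\rho(\hat\Gamma_n^{AR}-\Gamma_n)\le O_p\Big(\frac p{\sqrt n}\Big)+2\pi C\tau_p .$$

## 5 Discussion

Three changes make the proof simpler than that of Wang and Politis (2021).

First, all errors are measured in $\ell^1$. The sampling error $\Delta$ is then a sum of $2p+1$ terms whose expectations can be bounded one at a time. This removes the need for the maximal deviation theorem of Xiao and Wu (2012). It also avoids the factors $\sqrt p$ lost in changing norms.

Second, the sample equations are compared directly with the infinite population equations. The population $AR(p)$ fit never appears, and $\hat\sigma^2-\sigma^2$ needs no separate estimate. Lemma 3 controls the denominator for every order $p$, so there is no threshold $p_0$ and no zero-free disc to establish.

Third, Lemma 2 replaces Baxter's theorems together with the Wiener theory behind them. This is also the gain over the older technique described in Section 1. For $p\to\infty$, one could obtain (5) by combining that technique with Lemma 1. A complete proof along those lines would require the Wiener–Lévy theorem, a factorization of $f$ into one-sided summable factors, and Baxter's finite-section inequality. That theory applies to all summable autocovariances. We can bypass it because the theorem in question already assumes enough decay to make their tails $o(b^{-1/2})$.

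The conclusion of Lemma 2 is classical, and the devices in its proof also have precedents. Demko, Moss and Smith (1984) studied inverses of banded matrices by polynomial approximation, and Bickel and Lindner (2010) used the geometric series for this purpose. Comparing the $\ell^1$ and $\ell^2$ norms of powers by counting their support goes back at least to Hulanicki (1972). Tessera (2010) proved general $\ell^1$ invertibility results for matrices that are well approximated by banded ones. Ding and Zhou (2023) applied inverses of banded matrices to AR approximation of nonstationary series. The contribution here is to combine these devices with Lemma 3 into a short and complete proof of (5). We do not claim that the rate is optimal.

## Appendices

### Lemma 1

*Proof.* Let $Y_t=F_Y(\epsilon_t,\epsilon_{t-1},\ldots)$ be any square integrable causal process, and put $\eta(t)=\|Y_t-Y_t'\|_{L^2}$. Let $\mathcal F_s=\sigma(\epsilon_s,\epsilon_{s-1},\ldots)$ and $P_s=E(\cdot\,|\mathcal F_s)-E(\cdot\,|\mathcal F_{s-1})$. Then $Y_t-EY_t=\sum_{s\le t}P_sY_t$ in $L^2$, and the $P_s$ are mutually orthogonal projections. Since $P_0Y_t=E(Y_t-Y_t'\,|\mathcal F_0)$, stationarity gives $\|P_sY_t\|_{L^2}\le\eta(t-s)$. Hence, for every finite set $J$ of times,

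$$|\mathrm{Cov}(Y_0,Y_h)|\le\sum_j\eta(j)\eta(j+h),\qquad \mathrm{Var}\Big(\sum_{t\in J}Y_t\Big)\le|J|\Big(\sum_j\eta(j)\Big)^2. \tag{8}$$

The second bound follows by summing the first over $h\in\mathbb Z$. The same expansion, estimated in $L^4$, gives $\|X_0\|_{L^4}\le\Theta_4$.

Take $Y_t=X_t$, for which $\eta\le\delta_4$. Then (8) yields the first assertion. It also shows that $\sum_k|\gamma_k|\le\Theta_4^2$, and that a sum of $X_t$ over at most $n$ distinct times has $L^2$ norm at most $\Theta_4\sqrt n$.

Now take $Y_t=X_tX_{t-k}$ with $0\le k\le p$. Hölder's inequality gives $\eta(j)\le\Theta_4\{\delta_4(j)+\delta_4(j-k)\}$, so $\sum_j\eta(j)\le2\Theta_4^2$. Write

$$\hat\gamma_k-\gamma_k=\frac1n\sum_{t=k+1}^n(X_tX_{t-k}-\gamma_k)-\frac{\bar X}n\sum_{t=k+1}^n(X_t+X_{t-k}-\bar X)-\frac kn\gamma_k .$$

Applying (8) to the first term and the Cauchy–Schwarz inequality to the second, we get

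$$E|\hat\gamma_k-\gamma_k|\le\frac{2\Theta_4^2}{\sqrt n}+\frac{3\Theta_4^2}n+\frac pn|\gamma_k|.$$

Summing over the $2p+1\le3p$ lags with $|k|\le p$ proves the second assertion. □

### Lemma 2

*Proof.* By Lemma 1, $t_b=\sum_{|k|>b}|\gamma_k|=o(b^{-1/2})$. Take $b\ge1$ with $t_b\le m/2$, and let $B$ be $\Gamma_d$ with the entries at lags $|i-j|>b$ set to zero. Its symbol $\sum_{|k|\le b}\gamma_kz^k$ takes values in $[m/2,G]$. By (3), the matrix $Q=I-B/G$ satisfies $\rho(Q)\le q$, where $q=1-m/(2G)<1$.

Each column of $Q^j$ has at most $2jb+1$ nonzero entries and Euclidean length at most $q^j$. By the Cauchy–Schwarz inequality, $\|Q^j\|_1\le\sqrt{2jb+1}\,q^j$. So the series $B^{-1}=G^{-1}\sum_{j\ge0}Q^j$ converges in $\|\cdot\|_1$, and

$$\|B^{-1}\|_1\le c\sqrt b,\qquad\text{where } c=G^{-1}\sum_{j\ge0}\sqrt{2j+1}\,q^j .$$

The constant $c$ depends on neither $b$ nor $d$. Fix $b$ so large that also $t_b\le1/(2c\sqrt b)$. Since $\|\Gamma_d-B\|_1\le t_b$, (2) gives the result with $K=2c\sqrt b$. □

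### Corollary 1

*Proof.* By Lemma 2, the sequence $(\phi_1,\phi_2,\ldots)'=\Gamma_\infty^{-1}(\gamma_1,\gamma_2,\ldots)'$ is absolutely summable. Its defining equations say that $X_t-\sum_k\phi_kX_{t-k}$ is orthogonal to $X_{t-1},X_{t-2},\ldots$, so this variable is the Wold innovation $Z_t$. By (3), $\mathrm{Var}(\sum_kc_kX_{t-k})\ge m\sum_kc_k^2$, which gives both uniqueness and $\sigma^2\ge m$. Finally, $(\Gamma_\infty v)_j=\sigma^{-2}E[Z_tX_{t-j}]$ equals $1$ for $j=0$ and $0$ for $j\ge1$. □

### Lemma 3

*Proof.* By (4),

$$\hat g|u|^2-H\bar u-\bar Hu=(1+L)\bar u-\bar Hu .$$

On the circle $\bar z=z^{-1}$, and $u$ has degree at most $p$. So the right side has no positive powers of $z$, and its constant term is $u_0$. The left side is real, so its coefficients at $z^k$ and $z^{-k}$ are conjugate. Both sides therefore equal the constant $u_0=1/\hat\sigma^2$.

The right side now gives

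$$0<u_0\le(|1+L|+|H|)\,|u|\le\|\hat gu\|_1\,|u|,$$

which is the second claim. Dividing the left side by $|u|^2$ and using (1) gives the first. □

### Theorem 1

*Proof.* By Lemma 1, $\Delta=O_p(p/\sqrt n)=o_p(1)$. We may therefore work on the event $\Delta\le1/(2K)$. Below, $C$ denotes constants depending only on $f$.

Since $\|\hat\Gamma_{p+1}-\Gamma_{p+1}\|_1\le\Delta$, Lemma 2 and (2) show that $\hat\Gamma_{p+1}$ is invertible and $\|u\|_1\le2K$. Let $w$ be $v$ truncated at degree $p$, so that $\|v-w\|_1=\tau_p/\sigma^2$. In the identity

$$g(u-w)=(\hat gu-gv)+(g-\hat g)u+g(v-w),$$

the first term on the right has zero coefficients at $z^0,\ldots,z^p$, by (1) and Corollary 1. Taking these coefficients and applying Lemma 2, we obtain

$$\|u-w\|_1\le K\|\Gamma_{p+1}(u-w)\|_1\le K\big(2K\Delta+G\tau_p/\sigma^2\big).$$

Hence $\|u-v\|_1\le C(\Delta+\tau_p)$.

By Corollary 1, $gv$ has no positive powers. So $H$ is the part of $\hat gu-gv=(\hat g-g)u+g(u-v)$ beyond degree $p$, and

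$$\|H\|_1\le2K\Delta+G\|u-v\|_1\le C(\Delta+\tau_p).$$

Finally, $\hat\sigma^2\le\hat\gamma_0\le G+\Delta\le C$ and $\|\hat gu\|_1\le2K(G+\Delta)\le C$. Lemma 3 therefore gives

$$2\pi\sup_\lambda|\hat f^{AR}(\lambda)-f(\lambda)|\le\Delta+2\hat\sigma^2\|\hat gu\|_1\|H\|_1\le C(\Delta+\tau_p).$$

This proves (5). If $p\to\infty$, then $\tau_p\to0$ by Corollary 1. If $f$ is an AR spectral density of order at most $p$, then $\tau_p=0$. □

### Corollary 2

*Proof.* Since $\delta_4\le\delta_\alpha$ and $\beta>1/2$, Assumption A holds. Since $\kappa<1/3$, we have $p=o(\sqrt n)$. Thus Theorem 1 applies. Now $p/\sqrt n=O(\sqrt{p^2\log p/n})$ and $\tau_p\le\sum_{k>p}(1+k)^r|\phi_k|$. Hence (5) implies (7), without the additional hypothesis, and (7) implies (6). □

### Theorem 2

*Proof.* The Toeplitz matrix $\hat\Gamma_n^{AR}-\Gamma_n$ has symbol $2\pi(\hat f^{AR}-f)$. By (3), its operator norm is at most $2\pi\sup_\lambda|\hat f^{AR}(\lambda)-f(\lambda)|$. Now apply Theorem 1. □
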